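# Oblivious and Adaptive Privacy in Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism that publishes while reading a stream can influence the records it receives later. Differential privacy may be required on fixed streams only, or against an adversary who reacts to the outputs. Bun, Gaboardi, and Wagaman asked whether some problem makes every accurate, obliviously private mechanism blatantly nonprivate against such an adversary. We construct one: over $T$ rounds, a single adversary recovers the private bits of about $T^{3/4}$ individuals from every such mechanism. We also give a general transformation from oblivious to adaptive privacy, and prove that its requirement on the additive privacy parameter is optimal up to a constant in the exponent.

## 1 Introduction

Many systems release statistics, predictions, or model updates while their data are still arriving. Differential privacy under continual observation asks that the whole sequence of releases reveal little about any one record. In its original, *oblivious* form, the definition compares two streams that are fixed in advance and differ in one place.

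Feedback changes this comparison. When later records depend on earlier releases, altering one record can alter everything collected afterward. The *adaptive* definition allows this by letting an adversary choose each record after seeing the previous outputs.

A two-step mechanism of Denisov et al. [4] shows that the definitions differ. It publishes a long random string, and discloses its data if the next record repeats that string. A fixed stream almost never triggers the disclosure, while an adaptive adversary always can. But the disclosure is unnecessary, and removing it costs almost no accuracy on fixed streams. Bun, Gaboardi, and Wagaman [2, Section 1.3] therefore asked whether a failure of this kind can be unavoidable. Is there a problem for which *every* accurate, obliviously $(\epsilon,\delta)$-private mechanism is blatantly nonprivate in the adaptive model?

This paper answers the question and determines how far a separation of this kind can go.

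First, the answer is yes. For every inverse-polynomial $\delta\le 1/T$, and for some negligible $\delta$, we construct a problem that has an accurate and obliviously private solution. Every such solution lets an adaptive adversary reconstruct an entire dataset. Accuracy is required only on fixed streams.

Second, a sufficiently strong oblivious guarantee can always be made adaptive. For example, an obliviously $(c/\ln^3T,\ e^{-C\ln^2T})$-private mechanism can be made adaptively $(1,1/T)$-private, while its output law on each fixed stream changes by at most $1/T$. The order $\ln^2T$ of the exponent is optimal.

Both results come from the distinction between *replay* and *recollection* in Rege's study of data attribution [15]. Replay perturbs an occurrence and keeps the realized future. Recollection lets the future respond. Rege shows that replay information need not determine the recollected effect, and that the two are linked by an exact policy ratio when the learner affects its environment only through its actions. Published outputs are actions in this sense. Our separation uses that change of measure to transport accuracy from fixed streams to an attack. Our transformation uses it to let a mechanism check its own privacy loss, by replaying its log with occurrences deleted.

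Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the separation, Section 5 the transformation, and Section 6 the resulting threshold. Proofs are in the appendices.

## 2 Related work

Continual observation was introduced in [3, 7]. Jain et al. [10] formalized the adaptive model and asked for a problem separating it from the oblivious one. Bun et al. [2] gave the first such problem, and Li, Wang, and Ye [13] obtained a separation for minimum selection with relative error. Both lower bounds require accuracy on adaptively chosen streams. Indeed, the oblivious algorithm of [2] remains private under adaptivity and loses only its accuracy.

In the positive direction, Denisov et al. [4] proved that oblivious privacy implies adaptive privacy when $\delta=0$, and for Gaussian matrix mechanisms. Azize and Basu [1] compared fixed reward lists with reward tables for $K$-armed bandits, and gave a conversion that multiplies $\delta$ by $K^T$. These results leave the mechanism unchanged. We know of no earlier transformation for arbitrary approximately private mechanisms.

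Several of our tools are established. Privately testing the distance to a well-behaved input is propose-test-release [6], used online in [11]. Searching for subsets that remain stable under further deletions appears in the batch algorithms of [9, 12, 14]. In particular, Ghazi et al. [9] use deletion stability of output distributions, and Step 1 of Appendix B.1 is the sensitivity argument from that line of work. The additional difficulty online is that a stable subset can become unstable after outputs based on it have been published.

### 2.1 Three axes for comparing results

A result in this area is specified by the streams on which it requires accuracy, the mechanisms it covers, and its conclusion.

| Work | Accuracy required on | Mechanisms covered | Conclusion under adaptivity |
|---|---|---|---|
| Counterexample in [4] | no requirement | one mechanism | privacy fails |
| Transfer results in [4] | no requirement | pure or Gaussian | privacy persists |
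| Separations in [2, 13] | adaptive streams | all private solutions | accuracy fails |
| **Theorem 1** | **fixed streams** | **all solutions** | **privacy fails** |
| **Theorem 2** | **fixed streams** | **all sufficiently private mechanisms** | **privacy can be enforced** |

## 3 Problem Formulation

### 3.1 Finite-horizon continual observation

Fix $T\ge2$ and finite alphabets $\mathcal X_t,\mathcal Y_t$. In round $t$, a mechanism $M$ receives a record $x_t\in\mathcal X_t$ and publishes
$$y_t\sim M_t(\cdot\mid x_{1:t},y_{1:t-1}).$$
An algorithm with hidden randomness has this form after conditioning on its earlier outputs, with arbitrary kernels on null histories. The **replay likelihood** of a log is
$$p_t(x,y):=\prod_{s=1}^t M_s(y_s\mid x_{1:s},y_{1:s-1}),\qquad p_0:=1.$$

A *problem* specifies the acceptable output sequences for each stream. A mechanism *solves it with error $\beta$* if, on every fixed stream, its output is acceptable with probability at least $1-\beta$.

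### 3.2 Oblivious and adaptive privacy

Write $P\approx_{\epsilon,\delta}P'$ if $P(F)\le e^\epsilon P'(F)+\delta$ for every event $F$, and likewise with the laws exchanged. Iterating over a chain of $j$ such comparisons gives group privacy:
$$P_0(F)\le e^{j\epsilon}\bigl(P_j(F)+j\delta\bigr).\tag{1}$$

Streams are *neighbors* if they differ in at most one round. A mechanism is **obliviously $(\epsilon,\delta)$-private** if its output laws on any two fixed neighbors satisfy $\approx_{\epsilon,\delta}$.

An adaptive adversary chooses a pair $(x_t,x'_t)$ as a function of $y_{1:t-1}$, so that $x(y)$ and $x'(y)$ are always neighbors. Let $P$ and $P'$ be the output laws when the mechanism receives the first and the second components. The mechanism is **adaptively $(\epsilon,\delta)$-private** if $P\approx_{\epsilon,\delta}P'$ for every adversary [10]. Randomized adversaries are covered by averaging over their coins.

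Following [5], we take blatant nonprivacy to mean reconstruction. There is a secret dataset $b\in\{0,1\}^d$. In $d$ rounds the adversary offers two records, and the next bit of $b$ selects the one delivered. The adversary chooses all other records itself. It **reconstructs** the dataset if it determines all of $b$ from the outputs.

### 3.3 When adaptive privacy reduces to replay

For a deterministic adversary, the chain rule gives
$$P(y)=p_T(x(y),y),\qquad P'(y)=p_T(x'(y),y).\tag{2}$$
The adaptive likelihood ratio is therefore a ratio of replay likelihoods on the realized log. This is the action-only change of measure of [15].

When $\delta=0$, oblivious privacy bounds that ratio on every log, which gives the transfer result of [4]. When $\delta>0$, each fixed stream may have a small set of exceptional outputs. An adaptive adversary can choose the stream so that the outputs already published become exceptional.

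## 4 The Insufficiency of Oblivious Privacy

### 4.1 The Committee Problem

Fix $\epsilon\in(0,1]$, integers $k,d\ge1$ and $h\ge\max\{6,2k\}$, and
$$h^{-k-2}\le\delta\le h^{-k-1}.$$
Set
$$\Delta:=\Bigl\lceil\frac{4\ln(1/\delta)}{\epsilon}\Bigr\rceil+2,\qquad w:=k\Delta,\qquad n:=wh,\qquad r:=3\Delta h^2,$$
and let $T>kn+rd+\Delta$.

A *committee* is an element $A=(A_0,A_1,\dots,A_k)$ of the group $G:=\mathbb Z_r\times\mathbb Z_n^k$. A *table* is a function $v:G\to\{0,1\}^d$. A **valid stream** is built from a table $v$ and a query $q\in G$ in three phases.

1. **Helper records.** There are $k$ layers of $n$ records. Record $a$ of layer $i$ is either blank or lists $v(A)$ for all $A$ with $A_i=a$. Each layer has at most $w$ blanks.
2. **Data records.** There are $r$ groups of $d$ records. Record $j$ of group $a$ lists the bit $v(A)_j$ for all $A$ with $A_0=a$.
3. **Query records.** Every remaining record equals $q$.

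At the end of the second phase, the mechanism must announce a shift $\omega\in G$ of its own choosing. In round $T$ it must answer $v(\omega+q)$. It may publish other information as well. Any output is acceptable on an invalid stream, and privacy is required on all streams.

**Theorem 1 (Forced disclosure).** *The committee problem has the following properties.*

**(a)** *An obliviously $(\epsilon,\delta)$-private mechanism solves it with error $\delta$.*

**(b)** *There is one adaptive adversary such that, against every obliviously $(\epsilon,\delta)$-private mechanism with error $\beta$, and for every $b\in\{0,1\}^d$, it reconstructs $b$ with probability at least*
$$\max\bigl\{1-2e^{k\epsilon}\beta,\ e^{-k\epsilon}(1-2\beta)\bigr\}-\frac{4w}{h}.$$

**(c)** *If any adaptively $(\epsilon',\delta')$-private mechanism solves it with error $1-\alpha$, then*
$$\alpha\le e^{k\epsilon'}\Bigl((1+e^{-\epsilon'})^{-d}+(k+1)\delta'\Bigr).$$

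A typical answer is held redundantly by the helpers, so it can be released safely. The dangerous committees are those whose helpers are all blank. They are rare enough that accuracy alone would allow a refusal. However, a refusal would reveal which helpers are blank, and these committees are too frequent for $\delta$ to absorb that disclosure. Oblivious privacy thus forces the mechanism to answer them. An adaptive adversary sees $\omega$ and selects one.

### 4.2 Blatant Nonprivacy at Standard Parameters

**Corollary 1 (Answer to the question of [2]).** *Let $T$ be sufficiently large, $\epsilon\in(0,1]$, $\delta\le1/T$, and $\ln(1/\delta)/\epsilon\le T^{1/100}$. There is a $T$-round problem that an obliviously $(\epsilon,\delta)$-private mechanism solves with error $\delta$. Against every obliviously $(\epsilon,\delta)$-private solution with error $\beta$, an adaptive adversary reconstructs $\lfloor T^{3/4}\rfloor$ private bits, except with probability*
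$$2\beta\exp\!\Bigl(\frac{10\,\epsilon\ln(1/\delta)}{\ln T}\Bigr)+T^{-1/20}.$$

For $\delta=T^{-C}$ with $C$ fixed, any vanishing error makes reconstruction succeed with probability tending to one. By Theorem 1(b), any fixed error below $1/2$ still makes it succeed with constant probability. For $\beta=1/T$, the error achieved by the oblivious algorithm in [2], one may take $\epsilon=1$ and the negligible value $\delta=e^{-(\ln^2T)/20}$.

The problem depends on $(\epsilon,\delta)$, and part (b) uses this calibration. Part (c) makes no oblivious privacy assumption. Records have $T^{O(k)}$ bits, which is polynomial when $\delta$ is inverse polynomial.

## 5 Adaptive Privacy from Deletion Replays

Equation (2) suggests that a mechanism could monitor its own likelihood ratios. It cannot simply halt when one becomes large, because a single record could cause the halt. Our transformation sets such records aside and halts only when too many must be removed.

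### 5.1 The Replay Filter

Fix target parameters $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put
$$m:=\Bigl\lceil\frac{32}{\epsilon}\ln\frac{4T}{\delta}\Bigr\rceil,\qquad \ell:=2m+1,\qquad N:=(T+1)^\ell,$$
$$\eta:=\frac{\epsilon}{24\ln N},\qquad \gamma:=\frac{\delta}{16TN^2},\qquad \zeta:=\frac{\eta\gamma\delta}{16N^2}.$$
Let $\mathcal D$ be the family of subsets of $\{1,\dots,T\}$ of size at most $\ell$, so $|\mathcal D|\le N$. Choose a default record in each alphabet. For $D\in\mathcal D$, let $x^D$ be $x$ with the records in $D$ replaced by defaults, and write
$$p_t^D:=p_t(x^D,y),\qquad M_t^D:=M_t(\cdot\mid x^D_{1:t},y_{1:t-1}).$$

Before producing $y_t$, compute the sets
$$V_t(D,E):=\{y_t:\ p_t^D>e^\eta p_t^E\ \text{ or }\ p_t^E>e^\eta p_t^D\}.$$
The ordered pair $(D,E)\in\mathcal D^2$ **raises an alarm** in round $t$ if $M_t^D(V_t(D,E))>\gamma$. A set $R$ is **safe** if no pair with $R\subseteq D\cap E$ has raised an alarm in this or an earlier round.

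Let $\mathcal S_t$ be the family of safe sets of size at most $m$. These families shrink with $t$. Let $g_t$ be the smallest size of a member of $\mathcal S_t$, or $m+1$ if there is none. Put $\mathcal A_t:=\{\emptyset\}$ if $g_t=0$, and $\mathcal A_t:=\mathcal S_t$ otherwise.

The filtered mechanism $\widetilde M$ draws independent Laplace variables $Z$ of scale $4/\epsilon$ and $Z_1,\dots,Z_T$ of scale $8/\epsilon$. In round $t$ it halts publicly and permanently if
$$g_t+Z_t\ge m/2+Z.\tag{3}$$
Otherwise it samples from
$$K_t(y_t):=\frac{\sum_{R\in\mathcal A_t}p_t^R}{\sum_{R\in\mathcal A_t}p_{t-1}^R}.\tag{4}$$
If the denominator is zero, it publishes a fixed output.

### 5.2 Privacy and Fidelity

An *environment* $\nu$ generates records by kernels $\nu_t(x_t\mid x_{1:t-1},y_{1:t-1})$. Hiding the occurrences in $D$ from $M$ and recollecting the future gives the law
$$P_\nu^D(x,y):=p_T(x^D,y)\prod_{t=1}^T\nu_t(x_t\mid x_{1:t-1},y_{1:t-1}).$$

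**Theorem 2 (Replay filter).** *Let $M$ be any mechanism.*

**(a)** *$\widetilde M$ is adaptively $(\epsilon,\delta)$-private.*

**(b)** *If $P_\nu^D\approx_{\eta/2,\zeta}P_\nu^E$ for all $D,E\in\mathcal D$, then the laws of the logs of $M$ and $\widetilde M$ in $\nu$ are within total variation distance $\delta$.*

**(c)** *If $M$ is obliviously $\bigl(\eta/(4\ell),\zeta/(4\ell)\bigr)$-private, the conclusion of (b) holds on every fixed stream.*

The adversary can make the family $\mathcal A_t$ change in every round. The cost of a change is proportional to the fraction of the family that is lost, so the total cost is only $O(\eta\ln N)$. No parameter depends on the alphabet sizes.

Part (b) also covers bandits with finitely many possible rewards. A reward table is an environment, and hiding an occurrence amounts to making one row constant. A policy that is private on fixed tables [1], with the parameters in (c), can therefore be made private against adaptively chosen rewards. For rewards in $[0,1]$, its expected total reward on each table changes by at most $\delta T$.

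## 6 Quantifying the Gap between Oblivious and Adaptive Privacy

Throughout this section, $\epsilon\in(0,1]$ and $\delta\le1/T$ are the desired adaptive parameters, and
$$\lambda:=\ln(1/\delta)/\epsilon.$$

### 6.1 The Threshold

**Theorem 3 (Optimal exponent).** *There are absolute constants $c,C>0$ with the following property. Let $T$ be sufficiently large, $\lambda\le T^{1/500}$, and $\epsilon_0:=c\epsilon/(\lambda^2\ln T)$.*

**(a)** *Every problem solved with error $\beta$ by an obliviously $(\epsilon_0,T^{-C\lambda})$-private mechanism is solved with error $\beta+\delta$ by an adaptively $(\epsilon,\delta)$-private mechanism.*

**(b)** *Some problem is solved with error $T^{-\lambda/20}$ by an obliviously $(\epsilon_0,T^{-\lambda/20})$-private mechanism, while every adaptively $(\epsilon,\delta)$-private mechanism has error at least $1-T^{-1/3}$.*

Both bounds count the same objects. Adaptive privacy constrains a mechanism across changes to about $\lambda$ records, and an adversary can choose among $T^{\Theta(\lambda)}$ such sets. The oblivious guarantee must be strong enough to cover all of them together.

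### 6.2 The Small-Alphabet Regime

For short records, the loss in $\epsilon$ can be reduced to a constant factor.

**Proposition 1 (Small alphabets).** *There is an absolute constant $C$ such that the following holds whenever $|\mathcal X_t|\le X$ for all $t$. For every obliviously $(\epsilon/4,(TX)^{-C\lambda})$-private mechanism, some adaptively $(\epsilon,\delta)$-private mechanism is within total variation distance $\delta$ of it on every fixed stream.*

## 7 Conclusion

Accuracy and privacy on fixed streams can together force a mechanism to disclose a whole dataset to an adaptive adversary. Once the oblivious guarantee is strong enough, deletion replays give an adaptively private substitute, and Theorem 3 locates the required exponent up to a constant.

The committee problem is artificial, and the filter is an existence result that uses exact likelihoods for $T^{O(\lambda)}$ deletion sets. We do not know whether an efficient transformation exists, or whether the polynomial loss in $\lambda$ in $\epsilon_0$ is necessary for large alphabets.

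## A Proofs for Section 4

### A.1 Proof of Theorem 1(a)

The mechanism announces a uniform $\omega$, independent of the stream. In round $T$ it computes the Hamming distance $\kappa$ from $x$ to the valid streams, and selects a nearest valid stream $\hat x$ by a fixed rule. With probability
$$\pi(\kappa):=\frac1{1+\delta e^{\epsilon\kappa}}$$
it gives the correct answer for $\hat x$ and $\omega$. Otherwise it answers $\bot$. On a valid stream its error is $1-\pi(0)\le\delta$.

Fix neighbors $x,x'$, and mark quantities for $x'$ by primes. We have $|\kappa-\kappa'|\le1$, so both $\pi$ and $1-\pi$ change by a factor of at most $e^\epsilon$. Split an event into the part $F_\bot$ with answer $\bot$ and the remainder $F$. Then $P(F_\bot)\le e^\epsilon P'(F_\bot)$, and it suffices to prove $P(F)\le e^\epsilon P'(F)+\delta$.

If $\kappa\ge2\ln(1/\delta)/\epsilon$, then $P(F)\le\pi(\kappa)\le\delta$.

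Otherwise $\hat x$ and $\hat x'$ differ in at most $2\kappa+2\le\Delta$ records. They have the same query $q$, since there are more than $\Delta$ query records. Suppose their tables disagree at $A$. Then data group $A_0$ contains a differing record, which leaves at most $\Delta$ choices of $A_0$. In each layer $i$, helper $A_i$ is blank in $\hat x$ or differs between the two streams, which leaves at most $w+\Delta$ choices of $A_i$. The fraction of committees on which the tables disagree is therefore at most
$$\frac\Delta r\Bigl(\frac{w+\Delta}{n}\Bigr)^k=\frac{(1+1/k)^k}{3h^{k+2}}\le\delta.$$
Since $\omega+q$ is uniform, the two output laws conditional on answering are within total variation distance $\delta$. Hence
$$P(F)\le\pi(\kappa)\Bigl(\frac{P'(F)}{\pi(\kappa')}+\delta\Bigr)\le e^\epsilon P'(F)+\delta.\qquad\square$$

### A.2 A Change of Measure for Steered Runs

Fix the helper and data records $z$. To *steer to $A$* is to wait for $\omega$ and then send $q=A-\omega$ in every query round. For a nonempty $S\subseteq G$, let $Q_{z,S}$ be the law of $(A,y)$ when $A$ is uniform on $S$ and the run is steered to $A$.

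**Lemma 1.** *Let $\sigma:=|S|/|G|$.*

1. *If $z$ begins a valid stream and $M$ has error $\beta$, its error under $Q_{z,S}$ is at most $\beta/\sigma$.*
2. *If $z,z'$ are neighbors and $M$ is obliviously $(\epsilon,\delta)$-private, then $Q_{z,S}\approx_{\epsilon,\delta/\sigma}Q_{z',S}$.*

*Proof.* Let $P_z$ be the law of $(\omega+q,y)$ when a uniform $q$ is drawn before the run. By (2), both $P_z(A,y)$ and $Q_{z,S}(A,y)$ are multiples of the replay likelihood of $y$ on the stream with query $A-\omega(y)$. The multipliers are $1/|G|$ and $\mathbf 1\{A\in S\}/|S|$, respectively. Thus
$$Q_{z,S}(F)=\sigma^{-1}P_z(F\cap\{A\in S\}).$$
The law $P_z$ is a mixture of runs on fixed streams. Apply their accuracy or privacy guarantee to $F\cap\{A\in S\}$, average over $q$, and divide by $\sigma$. $\square$

### A.3 Proof of Theorem 1(b)

**Step 1: The hybrid experiments.** Draw a uniform table $v$ and a uniform $A_0$. Independently in each layer $i$, draw a uniform $w$-subset $B_i\subseteq\mathbb Z_n$ and a uniform $A_i\in B_i$. Put $B_i^-:=B_i\setminus\{A_i\}$.

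Given $B_i$, the coordinate $A_i$ is uniform on a set of density $1/h$. Given only $B_i^-$, it is uniform on the complement of $B_i^-$, which has density at least $1-1/h$. Also $(1-1/h)^k\ge1/2$.

In experiment $j\in\{0,\dots,k\}$, the blanks of layer $i$ are $B_i$ for $i\le j$ and $B_i^-$ for $i>j$. The other records come from $v$, and the run is steered to $A$. Let $\beta_j$ be the probability that the answer is not $v(A)$.

**Step 2: The first experiment.** Condition on $v$ and all the sets $B_i^-$. The helper and data records of experiment $0$ are now fixed, and $A$ is uniform on a set of density at least $1/2$. Lemma 1 gives $\beta_0\le2\beta$.

**Step 3: Adding one blank.** To compare experiments $j-1$ and $j$, condition on
$$v,\qquad (B_i)_{i<j},\qquad (B_j,A_j),\qquad (B_i^-)_{i>j}.$$
The helper and data records of both experiments are now fixed. They differ only in helper $A_j$ of layer $j$. In both experiments, $A$ is uniform on the same set, whose density is at least
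$$h^{-(j-1)}\cdot\frac1n\cdot\frac12=\frac1{2wh^j}.$$
Apply Lemma 1 to the error event and to its complement, and average over the conditioning:
$$\beta_j\le e^\epsilon\beta_{j-1}+2wh^j\delta,\qquad 1-\beta_j\ge e^{-\epsilon}(1-\beta_{j-1})-2wh^j\delta.$$
Since $e^\epsilon/h\le1/2$, we have $\sum_{j=1}^ke^{(k-j)\epsilon}h^j\le2h^k$. Unrolling and using $\delta h^k\le1/h$ yields
$$\beta_k\le2e^{k\epsilon}\beta+\frac{4w}h,\qquad 1-\beta_k\ge e^{-k\epsilon}(1-2\beta)-\frac{4w}h.$$

**Step 4: Reconstruction.** The adversary draws $A$ and the sets $B_i$ as above, along with an independent uniform table $u$. Let $v$ agree with $u$ except that $v(A)=u(A)\oplus b$. For every fixed $b$, the table $v$ is uniform and independent of $A$ and the $B_i$.

In experiment $k$, all helpers of $A$ are blank. The bit $b_j$ therefore affects only record $j$ of data group $A_0$. The adversary offers the two possible versions of that record, and builds all other helper and data records from $u$. It steers to $A$ and adds $u(A)$ to the answer modulo two. The result equals $b$ with probability $1-\beta_k$. $\square$

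### A.4 Proof of Theorem 1(c)

Treat any answer outside $\{0,1\}^d$ as the zero string, which cannot reduce the success probability. Draw $v$ and $A$ uniformly, use no blanks, and steer to $A$. By Lemma 1 with $S=G$, the answer is correct with probability at least $\alpha$.

Now blank the $k$ helpers of $A$. Let $s_j$ be the probability that the first $j$ answer bits are correct in this new experiment, with $s_0=1$. For fixed $(v,A)$, blanking one helper is an instance of the adaptive privacy game. By (1) and averaging,
$$\alpha\le e^{k\epsilon'}(s_d+k\delta').$$

We bound $s_d$ by a guessing argument of the kind used in [16]. Flipping $v(A)_j$ now changes only one record, and it preserves the uniform law of $v$. Adaptive privacy therefore gives
$$s_j\le e^{\epsilon'}(s_{j-1}-s_j)+\delta'.$$
Equivalently, $s_j-\delta'\le(s_{j-1}-\delta')/(1+e^{-\epsilon'})$. Hence $s_d\le(1+e^{-\epsilon'})^{-d}+\delta'$, and the claim follows. $\square$

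### A.5 Proof of Corollary 1

Take
$$h=\lceil T^{1/10}\rceil,\qquad k=\lfloor\log_h(1/\delta)\rfloor-1,\qquad d=\lfloor T^{3/4}\rfloor.$$
Then $h^{-k-2}\le\delta\le h^{-k-1}$. For large $T$,
$$1\le k\le\frac{10\ln(1/\delta)}{\ln T}\le T^{0.01},\qquad \Delta\le5T^{0.01}.\tag{5}$$
It follows that $h\ge\max\{6,2k\}$, that $kn+rd+\Delta=O(T^{0.96})<T$, and that $4w/h\le20T^{-0.08}\le T^{-1/20}$. Apply Theorem 1(a) and (b). $\square$

## B Proofs for Section 5

We use the AboveThreshold guarantee [8, Theorem 3.23] in the following form. For a fixed score sequence $g$, let $\tau(g)$ be the first round satisfying (3), or $\infty$ if there is none. If $|g_s-g'_s|\le1$ for all $s$, then
$$\Pr[\tau(g)=t]\le e^{\epsilon/2}\Pr[\tau(g')=t]\qquad\text{for all }t\in\{1,\dots,T,\infty\}.\tag{6}$$

Call the noise *small* if all $T+1$ Laplace variables have absolute value below $m/4$. This fails with probability at most $(T+1)e^{-m\epsilon/32}\le\delta/2$. With small noise, the test continues when $g_t=0$ and halts when $g_t\ge m$.

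### B.1 Proof of Theorem 2(a)

Fix a deterministic adversary. An output prefix $y_{1:t-1}$ determines both $x_{1:t}$ and $x'_{1:t}$. Primes mark quantities computed from $x'$. Let $I_t$ be the set of rounds up to $t$ in which the two streams differ, so $|I_t|\le1$.

**Step 1: The score has sensitivity one.** If $E\supseteq I_t$, then $x^E_{1:t}=(x')^E_{1:t}$. Thus, if $R$ is safe for $x$ in round $t$, the set $R\cup I_t$ is safe for $x'$. This gives $g'_t\le g_t+1$ when $g_t<m$, and the inequality is trivial otherwise. By symmetry, $|g_t-g'_t|\le1$.

**Step 2: Most transcripts are regular.** Call a prefix $y_{1:t}$ without a halt *regular* if, for every $s\le t$:

- $g_s<m$, so that $\mathcal S_s$ and $\mathcal S'_s$ are both nonempty;
- whenever $R\in\mathcal S_s$ and $R\subseteq E\in\mathcal D$, the numbers $p_s^R,p_s^E$ are positive and within a factor $e^\eta$;
- the preceding condition also holds for the primed quantities.

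The empty prefix is regular. Suppose that $y_{1:t-1}$ is regular and $g_t<m$. Call the members of the disjoint union of $\mathcal S_t$ and $\mathcal S'_t$ *anchors*. Quantities attached to an anchor are computed from its own stream.

For anchors $R$ and $U$, put $E:=R\cup U\cup I_t$. This set has size at most $\ell$, and its replays through round $t$ agree for the two streams. Safe families only shrink. Regularity therefore shows that $p_{t-1}^R$ and $p_{t-1}^U$ are positive and within a factor $e^\eta$ of $p_{t-1}^E$. For $t=1$, all three equal one.

Dividing likelihoods at times $t$ and $t-1$ gives $M_t^R\le e^{2\eta}M_t^E$ outside $V_t(R,E)$, and $M_t^E\le e^{2\eta}M_t^U$ outside $V_t(E,U)$. Neither $(R,E)$ nor $(E,U)$ raises an alarm. Hence, for every set $F$ of outputs,
$$M_t^R(F)\le e^{4\eta}M_t^U(F)+(1+e^{2\eta})\gamma.$$

Apply this to $F=V_t(U,D)$, computed in the stream of $U$, where $U\subseteq D\in\mathcal D$. Safety of $U$ gives $M_t^U(F)\le\gamma$. Since $\eta\le1/24$, we obtain $M_t^R(F)\le4\gamma$. There are at most $2N^2$ such sets $F$, and $K_t$ is a convex combination of anchor kernels. So $y_t\sim K_t$ avoids all of them except with probability $8N^2\gamma$.

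When it does, all the comparisons required for regularity hold at time $t$. Some anchor has positive likelihood because $K_t(y_t)>0$. The comparisons through the sets $R\cup U\cup I_t$ extend positivity to every anchor, and then to their supersets in $\mathcal D$. Thus $y_{1:t}$ is regular.

Call a complete transcript *good* if its part before the halt, or all of it if there is no halt, is regular. Continuing with $g_t\ge m$ requires noise that is not small. Consequently,
$$P(\text{not good})\le\delta/2+8TN^2\gamma=\delta.\tag{7}$$

**Step 3: The mixtures telescope.** Fix a regular prefix $y_{1:t}$ with $t\ge1$. Let $\mu_s(\mathcal A)$ be the average of $p_s^R$ over $R\in\mathcal A$. By (4),
$$\prod_{s=1}^tK_s(y_s)=\mu_t(\mathcal A_t)\prod_{s=1}^{t-1}\frac{\mu_s(\mathcal A_s)}{\mu_s(\mathcal A_{s+1})}.$$
Any two round-$s$ anchors have time-$s$ likelihoods within a factor $e^{2\eta}$, by comparison with their union with $I_s$. Both $\mathcal A_s$ and $\mathcal A_{s+1}$ lie in $\mathcal S_s$.

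At most one transition replaces $\{\emptyset\}$ by a different family. Its factor has logarithm at most $2\eta$ in absolute value.

At every other transition, $\mathcal A_{s+1}\subseteq\mathcal A_s$. If a fraction $f$ of the family is removed, the factor is $1-f+f\rho$ for some $\rho\in[e^{-2\eta},e^{2\eta}]$. Concavity of the logarithm gives
$$-2\eta f\le\ln(1-f+f\rho)\le f(e^{2\eta}-1)\le3\eta f.$$
Moreover $f\le\ln(|\mathcal A_s|/|\mathcal A_{s+1}|)$, so these fractions sum to at most $\ln N$. Therefore
$$\Bigl|\ln\prod_{s=1}^tK_s(y_s)-\ln\mu_t(\mathcal A_t)\Bigr|\le2\eta+3\eta\ln N.$$

The same bound holds for $x'$, and the two final averages are within a factor $e^{2\eta}$. Hence
$$\Bigl|\ln\prod_{s=1}^t\frac{K_s(y_s)}{K'_s(y_s)}\Bigr|\le6\eta+6\eta\ln N\le\epsilon/2.\tag{8}$$
This also holds for the empty prefix.

**Step 4: Combining the bounds.** A transcript determines the scores through its halting round. The Laplace variables are independent of the sampling coins. The transcript's probability is thus the product of its $K_s$ factors and the probability of its halting time under those scores. By Step 1, (6), and (8), every good transcript satisfies $P(y)\le e^\epsilon P'(y)$. With (7), this gives $P(F)\le e^\epsilon P'(F)+\delta$ for every event $F$. Exchanging the two streams gives the other direction. $\square$

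### B.2 Proof of Theorem 2(b) and (c)

**Step 1: Large replay ratios are rare.** Fix $D,E\in\mathcal D$, and let $F$ be the event that $p_t^D>e^\eta p_t^E$ for some $t$. Partition $F$ according to the log through the first such round. The environment kernels cancel on each part, so $P_\nu^E(F)\le e^{-\eta}P_\nu^D(F)$. The hypothesis now gives
$$P_\nu^D(F)\le e^{-\eta/2}P_\nu^D(F)+\zeta,$$
and therefore $P_\nu^E(F)\le P_\nu^D(F)\le3\zeta/\eta$. Exchanging $D$ and $E$ and adding the bounds yields
$$P_\nu^D\bigl(y_t\in V_t(D,E)\text{ for some }t\bigr)\le6\zeta/\eta.$$

**Step 2: Alarms are rare.** Whether $(D,E)$ first raises an alarm in round $t$ is determined before $y_t$ is drawn. Given such a history, $y_t\in V_t(D,E)$ has probability greater than $\gamma$ under $P_\nu^D$. The pair therefore raises an alarm with $P_\nu^D$-probability at most $6\zeta/(\eta\gamma)$. Its probability under $P_\nu^\emptyset$ is at most
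$$e^{\eta/2}\frac{6\zeta}{\eta\gamma}+\zeta\le\frac{8\zeta}{\eta\gamma}=\frac{\delta}{2N^2}.$$
A union bound shows that a run of $M$ in $\nu$ has any alarm with probability at most $\delta/2$.

**Step 3: Coupling.** Before the first alarm, $g_t=0$ and $K_t=M_t^\emptyset$. If the noise is also small, the filter does not halt. The two runs can thus be coupled to agree except with probability $\delta$. This proves (b).

For a fixed stream, $x^D$ and $x^E$ differ in at most $2\ell$ records. Under the assumption of (c), inequality (1) gives $P_\nu^D\approx_{\eta/2,\zeta}P_\nu^E$, since $e^{\eta/2}\le2$. Part (b) applies. $\square$

## C Proofs for Section 6

### C.1 Proof of Theorem 3

Since $\delta\le1/T$, the parameters of Section 5 satisfy $\ell=O(\lambda)$ and $\ln N=O(\lambda\ln T)$. It follows that
$$\frac{\eta}{4\ell}\ge\frac{c\epsilon}{\lambda^2\ln T},\qquad \frac{\zeta}{4\ell}\ge T^{-C\lambda}$$
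for suitable absolute constants $c\le1$ and $C$. Theorem 2 proves (a). After a halt, the mechanism can publish fixed default outputs.

For (b), apply the construction of Corollary 1 with parameters $\epsilon_0$ and $\delta_0:=T^{-\lambda/20}$. We have $\lambda\ge(\ln T)/\epsilon$. For large $T$, this gives $\delta_0\le1/T$ and
$$\frac{\ln(1/\delta_0)}{\epsilon_0}\le\frac{\lambda^4\ln T}{20c}\le T^{1/100},$$
so the corollary's hypotheses hold.

By (5), $k\le\lambda/2$, and hence $e^{k\epsilon}\le\delta^{-1/2}$. Since $d=\lfloor T^{3/4}\rfloor$, we also have $(1+e^{-\epsilon})^{-d}\le e^{-\lambda}\le\delta$. Theorem 1(c) bounds the success guarantee of any adaptively $(\epsilon,\delta)$-private mechanism by
$$(k+2)\sqrt\delta\le T^{-1/3}.\qquad\square$$

### C.2 Proof of Proposition 1

**Step 1: The mechanism.** Let $M$ be obliviously $(\epsilon/4,\delta_0)$-private. Given $y_{1:t-1}$, say that an ordered pair of neighboring streams $(z,z')$ raises an alarm in round $t$ if $M_t(\cdot\mid z_{1:t},y_{1:t-1})$ assigns probability greater than $\delta/(2T)$ to
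$$\{y_t:\ p_t(z,y)>e^{\epsilon/2}p_t(z',y)\}.$$
Let $\kappa_t$ be the least Hamming distance between $x_{1:t}$ and $z_{1:t}$ over such pairs, or $\infty$ if there are none. Use the test (3) with $g_t:=\max\{0,m-\kappa_t\}$, and sample from $M_t$ until it halts. These scores have sensitivity one.

**Step 2: Privacy.** With small noise, continuing implies $\kappa_t>0$, so the adversary's pair of prefixes raises no alarm. Except with probability $\delta/2+T\cdot\delta/(2T)=\delta$, every prefix published before the halt therefore satisfies
$$p_t(x,y)\le e^{\epsilon/2}p_t(x',y).$$
Combining this with (6), as in Step 4 of Appendix B.1, proves adaptive privacy.

**Step 3: Fidelity.** The stopping argument of Appendix B.2 shows that, on the fixed stream $z$, the ratio $p_t(z,y)/p_t(z',y)$ ever exceeds $e^{\epsilon/2}$ with probability at most $\delta_0/(1-e^{-\epsilon/4})\le5\delta_0/\epsilon$. The pair $(z,z')$ thus raises an alarm in that run with probability at most $10T\delta_0/(\epsilon\delta)$.

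Now fix $x$. Alarms depend only on prefixes, so a positive score requires an alarm from a pair with $z$ within distance $m$ of $x$. There are at most $(TX)^{m+1}$ such pairs. By (1), a run of $M$ on $x$ has any positive score with probability at most
$$(TX)^{m+1}e^{m\epsilon/4}\Bigl(\frac{10T}{\epsilon\delta}+m\Bigr)\delta_0.$$
Since $m=O(\lambda)$, this is at most $\delta/2$ when $\delta_0=(TX)^{-C\lambda}$ and $C$ is large enough. When all scores are zero and the noise is small, the filtered run equals the original run. The two output laws are therefore within total variation distance $\delta$. $\square$
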